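# Optimal projection complexity of nonconvex minimization and nonlinear least squares subject to convex constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A critical point of a smooth function, such as a sum of squared residuals, is sought within a convex set that is accessible only through Euclidean projections. For functions bounded below with Lipschitz gradient and Hessian, we determine the optimal dimension-independent number of projections. The two standard criticality measures, which share the evaluation bound $O(\epsilon^{-3/2})$, turn out to differ. Reducing the projected-gradient measure below $\epsilon$ takes $\Theta(\epsilon^{-2})$ projections, even for a known quadratic objective. Reducing the conditional-gradient measure takes $\Theta(\epsilon^{-7/4})$ projections, and $\Theta(\epsilon^{-3/2})$ for nonconvex quadratics. One algorithm, given the Lipschitz constants, attains these bounds on every closed convex set. It may use first derivatives alone, or $O(\epsilon^{-3/2})$ second-order models. The lower bounds hold in high dimension for randomized methods, whatever their budget of derivative evaluations.

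## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be non-empty, closed and convex, let $\|\cdot\|$ be the Euclidean norm, and let $P_{\mathcal C}$ be the projection onto $\mathcal C$. We seek an approximate critical point in $\mathcal C$ of a smooth function $\Phi$. The motivating case is $\Phi(x)=\frac12\|r(x)\|^2$ for a vector of residuals $r$, although this form is not required.

Criticality of $x\in\mathcal C$ is usually measured by

$$\pi(x):=\|P_{\mathcal C}[x-\nabla\Phi(x)]-x\|$$

or by $\chi(x):=\chi_1(x)$, where

$$\chi_\delta(x):=\frac1\delta\max\{\langle\nabla\Phi(x),x-u\rangle \mid u\in\mathcal C,\ \|u-x\|\le\delta\}.$$

By convexity, $\chi_\delta(x)$ is non-increasing in $\delta$. All of these measures equal $\|\nabla\Phi(x)\|$ when $\mathcal C=\mathbb R^n$.

Gould, Rees and Scott [8] show that a cubically regularized tensor-Newton method reduces either $\pi$ or $\chi$ below $\epsilon$ in $O(\epsilon^{-3/2})$ evaluations. Regularized Newton methods have the same guarantee [5, 6], and its order is optimal [3]. These analyses do not charge for minimizing a nonconvex model over $\mathcal C$ at every iteration, for which [8] suggests a projection-based inner solver. At exponentially small tolerances, such subproblems can be intractable [20]. We ask how many projections are needed in total.

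The projected-gradient method needs $O(\epsilon^{-2})$ projections. On bounded sets, the Frank–Wolfe method needs $O(\epsilon^{-2})$ linear minimizations [10]. Without constraints, a Lipschitz Hessian permits acceleration to $O(\epsilon^{-7/4})$ gradients or Hessian-vector products. This was shown up to logarithms in [1, 2] and without them in [11, 12], and it is now known to be optimal for first-order methods (see [18, 19] and their references). There are extensions to bounds and cones that use scaled criticality measures [9, 16], and dimension-dependent interior-point bounds for quadratic programs [17]. All of these extensions exploit an explicit description of the constraints. For a general convex set, we know of no earlier dimension-independent bound better than $O(\epsilon^{-2})$ projections, even for quadratic $\Phi$.

Suppose that, on $\mathcal C$, the Hessian of $\Phi$ is bounded by $L$ and is $M$-Lipschitz, and that $\Phi(x_0)-\inf_{\mathcal C}\Phi\le\Delta$. Put

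$$\rho:=\min\big(\delta,\sqrt{\epsilon/M}\big),\tag{1.1}$$

with $\rho=\delta$ if $M=0$. Our main result is that the worst-case number of projections needed to find a point with $\chi_\delta\le\epsilon$ is

$$\Theta\big(\Delta L^{1/2}\rho^{-1/2}\epsilon^{-3/2}\big)\quad\text{whenever}\quad \epsilon/L\le\rho\le c\Delta/\epsilon.\tag{1.2}$$

Here $c$ and the constants in $\Theta(\cdot)$ are absolute, and the worst case is taken over all dimensions. For fixed $L,M,\Delta$ and small $\epsilon$, this gives the following counts.

| Termination test | Lipschitz Hessian, $M>0$ | Quadratic, $M=0$ |
|---|---|---|
| $\pi(x)\le\epsilon$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| $\chi(x)\le\epsilon$ | $\Theta(\epsilon^{-7/4})$ | $\Theta(\epsilon^{-3/2})$ |

Thus nonconvex acceleration survives arbitrary convex constraints when criticality is measured by $\chi$. When it is measured by $\pi$, no knowledge of the objective improves the order of the projected-gradient bound.

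The method is described in §2 and analysed in §3. The lower bound is proved in §4, where the table is also derived. Conclusions follow in §5.

## 2 The method

The method works with models $m$ that agree with $\Phi$ to second order at a centre $x_c$. We have three choices in mind:

- $\Phi$ itself, which gives a first-order method;
- the second-order Taylor polynomial of $\Phi$, that is, the Newton model;
- the tensor-Newton model $m(x_c+s)=\frac12\|t(x_c,s)\|^2$ of [8], where $t(x_c,s)$ is the second-order Taylor polynomial of $r$.

Define

$$\bar R:=2^{-9}\sqrt{\epsilon/M},\qquad R:=\min(\delta,\bar R),\qquad E:=2^{-13}\epsilon R,\tag{2.1}$$

with $\bar R=\infty$ if $M=0$. Let $K_{\max}$ be the least of $1,2,4,\dots$ for which $K_{\max}^2\ge LR/\epsilon$, and set

$$h:=\frac1{256K_{\max}},\qquad \gamma:=\frac{hR^2}{32E}.$$

These choices ensure that

$$Lh^2R^2\le16E\quad\text{and}\quad\gamma Lh\le\tfrac12.\tag{2.2}$$

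The basic unit of work is a *cycle*. It either reduces the model by $E$ or produces an approximate critical point.

> **Algorithm 2.1: One cycle.**
>
> A point $x\in\mathcal C$ and a model $m$ are given. To *test* $y$ means to check whether $m(y)\le m(x)-E$ and, if so, to end the cycle as *successful* and return $y$.
>
> Set the anchor $a=x$. For $K=1,2,4,\dots,K_{\max}$, perform the following *sweep*.
>
> 1. Set $\tau=Kh$, $\mathcal D=\mathcal C-a$, $g(s)=\nabla m(a+s)$ and $s_0=z_0=v_0=0$.
> 2. For $k=1,\dots,K$, compute
> $$\hat p_k=P_{\mathcal D}\big[z_{k-1}-\gamma g(s_{k-1}+\tfrac h2z_{k-1})\big],\qquad p_k=\hat p_k/\max(1,\|\hat p_k\|/R),$$
> $$w_k=s_{k-1}+\tfrac h2p_k,\qquad s_k=s_{k-1}+hp_k,\qquad z_k=P_{\mathcal D}[z_{k-1}-\gamma g(w_k)],$$
> $$d_k=s_k-v_{k-1},\qquad v_k=v_{k-1}+\theta_kd_k,$$
> where $\theta_k=2/(2k+1)$ for $k<K$ and $\theta_K=1/(2K)$. Test $a+s_k$ and $a+d_k/\tau$.
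> 3. Replace $a$ by $a+v_K$.
>
> If every test fails, the cycle is *unsuccessful* and returns the final anchor.

> **Algorithm 2.2: Minimization by cycles.**
>
> A point $x_0\in\mathcal C$ is given. For $i=0,1,\dots$, do:
>
> 1. If $i=0$, or if $M>0$ and $i$ is a multiple of $\lfloor\bar R/R\rfloor$, build a new model centred at $x_i$.
> 2. Run Algorithm 2.1 from $x_i$, and let $x_{i+1}$ be the point returned.
> 3. If the cycle was unsuccessful, stop with $x_{i+1}$.

Choosing increments by an online learning rule, and then averaging the midpoints $w_k$, is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [7]. The rule used here is the extragradient step as analysed by Nemirovski [13], and a similar predictor appears in [14]. Turning a failure of convexity into descent goes back to [2].

The new device concerns the constraints. If there is negative curvature between iterates, their average may have a large objective value and be far from critical, and the offending direction need not be feasible. We therefore draw every increment from $h(\mathcal C-a)$. A later iterate minus an earlier one is then a feasible step from the anchor, even after magnification by $1/\tau$. Testing the points $a+d_k/\tau$ controls exactly the curvature that affects the average.

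## 3 Convergence analysis

We make the following assumptions.

**AS.1** The function $\Phi$ is twice continuously differentiable near $\mathcal C$. On $\mathcal C$, its Hessian has norm at most $L>0$ and is $M$-Lipschitz. Moreover $\Phi(x_0)-\inf_{\mathcal C}\Phi\le\Delta$.

**AS.2** A model centred at $x_c\in\mathcal C$, where $\Phi(x_c)\le\Phi(x_0)$, agrees with $\Phi$ to second order at $x_c$. On $\{y\in\mathcal C\mid\|y-x_c\|\le2\bar R\}$, its Hessian has norm at most $L$ and is $M$-Lipschitz.

For the first two choices of model, AS.2 follows from AS.1. The tensor-Newton model is a quartic polynomial, whose coefficients are bounded if the first two derivatives of $r$ are. In that case AS.2 holds for all $\epsilon\le1$ after $L$ and $M$ are enlarged independently of $\epsilon$.

We first study one cycle. Let $\mathcal B:=\{y\in\mathcal C\mid\|y-x\|\le2R\}$. In Lemmas 3.1–3.3 we suppose that $\nabla m$ is $L$-Lipschitz on $\mathcal B$, and that some quadratic $q$ satisfies

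$$\|\nabla m(y)-\nabla q(y)\|\le E/R\quad\text{for all }y\in\mathcal B.\tag{3.1}$$

In particular, $m-q$ is $(E/R)$-Lipschitz on $\mathcal B$.

Consider a sweep whose anchor satisfies

$$a\in\mathcal C,\qquad\|a-x\|\le R,\qquad m(a)\le m(x)+E.\tag{3.2}$$

Note that $\tau\le2^{-8}$. Write

$$Q(s):=q(a+s)-q(a)=\langle b,s\rangle+\tfrac12\langle s,Hs\rangle,\qquad W_k:=h\sum_{i=1}^k\langle g(w_i),p_i\rangle,$$

and let $\mathcal D_R:=\{u\in\mathcal D\mid\|u\|\le R\}$. This set is convex and contains zero.

Our first result shows that the truncation of $\hat p_k$ is inactive unless the cycle succeeds.

**Lemma 3.1.** Suppose that (3.2) holds. Then the sweep evaluates $m$ and $\nabla m$ only in $\mathcal B$. If the tests in its first $k$ steps fail, then $p_i=\hat p_i$ and $\|z_i\|\le R/2$ for $i\le k$, and

$$W_k-h\sum_{i=1}^k\langle g(w_i),u\rangle\le\frac{16E}{R^2}\big(\|u\|^2-\|z_k-u\|^2\big)\quad\text{for all }u\in\mathcal D.\tag{3.3}$$

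**Proof.** The claims are trivial for $k=0$. Suppose that they hold for $k-1$. Then $W_{k-1}\le0$, by (3.3) with $u=0$.

The vector $d_k$ is a convex combination of the differences $s_k-s_i$, $i<k$. Hence each of $s_{k-1}+\frac h2z_{k-1}$, $w_k$, $s_k$ and $d_k/\tau$ is a combination of points of $\mathcal D_R$ with non-negative weights of sum at most one. All four therefore lie in $\mathcal D_R$, and the evaluations of step $k$ take place in $\mathcal B$. The midpoint rule is exact for $Q$, so (3.1) gives

$$|Q(s_k)-W_k|\le\tau E.\tag{3.4}$$

Since $\|s_k\|\le\tau R$, it follows that $m(a+s_k)\le m(x)+E+W_k+2\tau E$. Thus the test at $a+s_k$ succeeds if $W_k\le-4E$.

Let $\hat g:=g(s_{k-1}+\frac h2z_{k-1})$. Then

$$\|g(w_k)-\hat g\|\le\tfrac12Lh\|p_k-z_{k-1}\|.\tag{3.5}$$

Suppose first that $\|\hat p_k\|>R$. As $0\in\mathcal D$, the projection inequality gives $\gamma\langle\hat g,\hat p_k\rangle\le\langle z_{k-1},\hat p_k\rangle-\|\hat p_k\|^2$. Hence

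$$h\langle\hat g,p_k\rangle\le-\frac{hR^2}{2\gamma}=-16E.$$

By (3.5) and (2.2), $h\langle g(w_k)-\hat g,p_k\rangle\le\frac34Lh^2R^2\le12E$. So $W_k\le-4E$, and the test succeeds.

Suppose instead that $p_k=\hat p_k$. The two projection inequalities and Young's inequality give, for $u\in\mathcal D$,

$$\begin{aligned}
2\gamma\langle g(w_k),z_k-u\rangle&\le\|z_{k-1}-u\|^2-\|z_k-u\|^2-\|z_k-z_{k-1}\|^2,\\
2\gamma\langle\hat g,p_k-z_k\rangle&\le\|z_k-z_{k-1}\|^2-\|p_k-z_k\|^2-\|p_k-z_{k-1}\|^2,\\
2\gamma\langle g(w_k)-\hat g,p_k-z_k\rangle&\le\gamma^2\|g(w_k)-\hat g\|^2+\|p_k-z_k\|^2.
\end{aligned}$$

Adding these and using (3.5) and (2.2), we obtain

$$2\gamma\langle g(w_k),p_k-u\rangle\le\|z_{k-1}-u\|^2-\|z_k-u\|^2.$$

Since $h/(2\gamma)=16E/R^2$, this extends (3.3) to $k$. Finally, if $\|z_k\|>R/2$, then (3.3) with $u=0$ gives $W_k<-4E$, and the test succeeds. □

Next we show that a sweep in which every test fails improves criticality, at very little cost in model value. Define

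$$X(y):=\max\{\langle\nabla q(y),y-u\rangle\mid u\in\mathcal C,\ \|u-y\|\le R\}.$$

**Lemma 3.2.** Suppose that (3.2) holds, that $X(a)\le42E/\tau$, and that all tests in the sweep fail. Then $v:=v_K$ lies in $\tau\mathcal D_R$, and

$$m(a+v)\le m(a)+65\tau E,\qquad X(a+v)\le21E/\tau.$$

**Proof.** Let $\nu_0=\nu_K=1/(2K)$, let $\nu_k=1/K$ for $0<k<K$, and put $\mu_k=\nu_0+\dots+\nu_k$. Then $\theta_k=\nu_k/\mu_k$, so

$$v=\sum_{k=1}^K\theta_kd_k=\sum_{k=0}^K\nu_ks_k=\frac1K\sum_{k=1}^Kw_k.\tag{3.6}$$

Set $\bar d:=\sum_{k=1}^K\mu_{k-1}\theta_kd_k$, and expand these vectors formally in $p_1,\dots,p_K$. The coefficients of each $d_k$ are non-negative. Hence so are those of $\bar d$ and of $v-\bar d=\sum_k(1-\mu_{k-1})\theta_kd_k$. The coefficients of $v$ lie in $[0,h]$, and therefore so do those of $v-\bar d$. Both $v$ and $v-\bar d$ thus lie in $\tau\mathcal D_R$, which implies that

$$-\langle b,v\rangle\le\tau X(a)\le42E,\qquad-\langle b,v-\bar d\rangle\le42E.\tag{3.7}$$

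Because the tests fail, (3.1) and (3.2) give

$$Q(s_k)\ge-3E\quad\text{and}\quad Q(d_k/\tau)\ge-3E\quad\text{for all }k.\tag{3.8}$$

In particular $W_K\ge-(3+\tau)E$, by (3.4). By (3.6) and (3.1), the mean of the $g(w_k)$ is within $E/R$ of $\nabla Q(v)$. Thus, for $u\in\mathcal D$ with $\|u\|\le(1+\tau)R$, inequality (3.3) yields

$$-\tau\langle\nabla Q(v),u\rangle\le\big[3+\tau+\tau(1+\tau)+16(1+\tau)^2\big]E\le20E.\tag{3.9}$$

We now bound $Q(v)$. As $Q$ is quadratic,

$$\mu_kQ(v_k)=\mu_{k-1}Q(v_{k-1})+\nu_kQ(s_k)-\tfrac12\mu_{k-1}\theta_k\langle d_k,Hd_k\rangle.$$

Here $Q(s_k)\le\tau E$, by (3.4) and $W_k\le0$. The second inequality in (3.8) reads

$$-\tfrac12\langle d_k,Hd_k\rangle\le3\tau^2E+\tau\langle b,d_k\rangle.$$

Summing over $k$, and noting that $\mu_{k-1}\theta_k\le\nu_k$, we find that

$$Q(v)\le\tau E+3\tau^2E+\tau\langle b,\bar d\rangle.\tag{3.10}$$

We also have the identity

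$$\langle b,v\rangle+\langle\nabla Q(v),v\rangle=2Q(v).\tag{3.11}$$

Together with (3.7), and (3.9) for $u=v/\tau$, this gives

$$\langle b,\bar d\rangle\le\langle b,v\rangle+42E\le2Q(v)+62E.$$

Substitution in (3.10) shows that $(1-2\tau)Q(v)\le(63+3\tau)\tau E$, and so $Q(v)\le64\tau E$. The bound on $m(a+v)$ follows from (3.1).

Finally, let $u\in\mathcal D$ with $\|u-v\|\le R$. By (3.11), (3.7) and (3.9),

$$\langle\nabla Q(v),v-u\rangle=2Q(v)-\langle b,v\rangle-\langle\nabla Q(v),u\rangle\le128\tau E+42E+\frac{20E}\tau\le\frac{21E}\tau.\qquad\square$$

**Lemma 3.3.** Every anchor satisfies (3.2). If the cycle is unsuccessful, its final anchor satisfies $X(a)\le5376E$.

**Proof.** The first anchor $a=x$ satisfies (3.2). Suppose that the tests of the first sweep, for which $\tau=h$, fail. By Lemma 3.1, $p_1=P_{\mathcal D}[-\gamma g(0)]$. So for $u\in\mathcal D_R$,

$$h\langle g(0),p_1-u\rangle\le\frac h\gamma\langle p_1,u-p_1\rangle\le\frac{hR^2}{4\gamma}=8E.$$

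Moreover (2.2) gives

$$-E<m(x+hp_1)-m(x)\le h\langle g(0),p_1\rangle+8E.$$

Hence $-h\langle g(0),u\rangle\le17E$, and $X(x)\le18E/h$ by (3.1). Thus Lemma 3.2 applies to the first sweep.

Since $\tau$ doubles from one sweep to the next, the conclusion $X\le21E/\tau$ of that lemma is its hypothesis for the following sweep. The values of $\tau$ sum to less than $2^{-7}$. Therefore the anchor moves by less than $R$ in total, and its model value rises by less than $65E/128$. By induction, (3.2) persists. The last sweep has $\tau=2^{-8}$, which gives the stated bound. □

We may now prove the upper bound in (1.2).

**Theorem 3.4.** Suppose that AS.1 and AS.2 hold, and let $\epsilon,\delta>0$. Then Algorithm 2.2 stops at a point $x\in\mathcal C$ with $\chi_\delta(x)\le\epsilon$. It uses

$$O\left(\Big(1+\frac\Delta{\epsilon\rho}\Big)\Big(1+\sqrt{\frac{L\rho}\epsilon}\Big)\right)$$

projections and evaluations of $m$ and $\nabla m$, and it builds $1+O(\Delta M^{1/2}\epsilon^{-3/2})$ models. All evaluations are at feasible points, and the implied constants are absolute.

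**Proof.** We argue by induction over the cycles. Let $q$ be the second-order Taylor polynomial of $\Phi$ at the current centre. Each cycle moves by at most $2R$, and a model serves at most $\lfloor\bar R/R\rfloor$ cycles. Hence the set $\mathcal B$ of the current cycle lies within $2\bar R$ of the centre. On this set, Taylor's theorem gives

$$\max\big(\|\nabla m-\nabla q\|,\|\nabla\Phi-\nabla q\|\big)\le2^{-17}\epsilon=\frac E{16R}.$$

Thus Lemmas 3.1–3.3 apply. A successful cycle returns a point of $\mathcal B$ with

$$\Phi(x_{i+1})-\Phi(x_i)\le-E+\frac E{8R}\,2R=-\tfrac34E.$$

So there are at most $4\Delta/(3E)$ successful cycles. The unsuccessful cycle returns a point $a$ with

$$\chi_\delta(a)\le\chi_R(a)\le5377E/R\le\epsilon.$$

A cycle has fewer than $2K_{\max}\le2+4\sqrt{LR/\epsilon}$ steps. Each step uses two projections, two model gradients and two model values. Since $2^{-9}\rho\le R\le\rho$, the first bound follows. If $M>0$, every model but the last serves at least $\bar R/(2R)$ successful cycles, which gives the second. □

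For $\delta=1$ and fixed $L,M,\Delta$, second-order models therefore achieve $O(\epsilon^{-3/2})$ evaluations and $O(\epsilon^{-7/4})$ projections simultaneously. The choice $m=\Phi$ needs $O(\epsilon^{-7/4})$ values, gradients and projections, and no second derivatives.

Taking $M=0$, $\delta=D$ and $\epsilon=\eta/D$ gives a bound for the Frank–Wolfe gap.

**Corollary 3.5.** Suppose that $\Phi$ is quadratic and satisfies AS.1, that $\mathcal C$ has diameter at most $D$, and that $0<\eta\le\min(\Delta,LD^2)$. Then $O(\Delta L^{1/2}D\eta^{-3/2})$ projections and Hessian-vector products suffice to find $x\in\mathcal C$ with $\max_{u\in\mathcal C}\langle\nabla\Phi(x),x-u\rangle\le\eta$.

## 4 A matching lower bound

A *method* is given $n,L,M,\Delta,\delta,\epsilon$ and the feasible point $x_0=0$. It may make two kinds of query, at arbitrary points $x\in\mathbb R^n$:

- an *evaluation* returns $\Phi(x)$ and its derivatives of every order;
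- a *projection* returns $P_{\mathcal C}[x]$.

Its queries and output may depend in any measurable way on earlier answers and on a random seed.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $\rho$ be given by (1.1), suppose that $\epsilon/L\le\rho\le c\Delta/\epsilon$, and let $n_e$ be any positive integer. Then there is a dimension $n$ in which, for every method that uses at most $n_e$ evaluations and fewer than

$$c\,\Delta L^{1/2}\rho^{-1/2}\epsilon^{-3/2}$$

projections, there are a compact convex set $\mathcal C$ and a $C^\infty$ function $\Phi$ satisfying AS.1 for which

$$\Pr\big[\text{the output }x\text{ lies in }\mathcal C\text{ and }\chi_\delta(x)\le\epsilon\big]\le\tfrac14.$$

If $\rho=\delta$, then $\Phi$ may be taken to be one fixed quadratic that is known to the method.

The construction uses hidden random directions and product-form gates, following Carmon, Duchi, Hinder and Sidford [3]. Quadratic chains delay the passage between gates, as in [4, 19]. Dividing a chain between two oracles, with slack to conceal its links, is an idea of Woodworth and Srebro [15]. Here the concealed links are placed in the constraints. When $\rho=\delta$, the gates are placed there too.

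### 4.1 The construction

Fix an even integer $N\ge2$, an integer $T\ge1$ and a real number $S\ge4$. Put $I=NT$. For $i=1,\dots,I$, take a unit vector $u_i\in\mathbb R^\ell$, called a *key*, and variables $a_i,b_i\in\mathbb R^\ell$. Write

$$\alpha_i=\langle u_i,a_i\rangle,\qquad\beta_i=\langle u_i,b_i\rangle.$$

Group the variables into blocks $y_0=b_1$, $y_i=(a_i,b_{i+1})$ for $0<i<I$, and $y_I=a_I$. The blocks $0,N,\dots,(T-1)N$ are *gates*. The other blocks with $i<I$ are *links*. We impose the constraints

$$\begin{aligned}
&\|a_i\|\le S,\quad\|b_i\|\le S&&\text{for all }i,\\
&\beta_{i+1}\ge\alpha_i-\tfrac1{4N}&&\text{for links }i,\\
&\beta_{i+1}\ge-1&&\text{for gates }i.
\end{aligned}\tag{4.1}$$

Fix three $C^\infty$ functions on $\mathbb R$:

- $\psi$ is non-decreasing, equals $0$ on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$;
- $\varphi$ is non-negative and non-decreasing, with $\varphi'\ge4$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$;
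- $\xi$ takes values in $[0,1]$, equals $1$ on $(-\infty,3]$ and equals $0$ on $[4,\infty)$.

For each gate $i$, define

$$G_i(y_i):=-\xi(\|y_i\|^2/S^2)\,\psi(\alpha_i)\,\varphi(\beta_{i+1}),$$

where $\psi(\alpha_0)$ means $1$. The factor $\xi$ equals one near every feasible point. There is an absolute constant $\kappa\ge1$ that bounds $|G_i|$ and the operator norms of its first three derivatives.

The **smooth instance** has the constraints (4.1) and the objective

$$F=\frac N2\sum_{i=1}^I\|a_i-b_i\|^2+\sum_{\text{gates}}G_i(y_i).\tag{4.2}$$

The **quadratic instance** has $S=4$ and an extra scalar variable $t_i$ in each gate block. Its constraints are (4.1) and

$$\tfrac\kappa2\|y_i\|^2+G_i(y_i)\le t_i\le16\kappa\quad\text{for gates }i,\tag{4.3}$$

which are convex by the choice of $\kappa$. Its objective,

$$F=\frac N2\sum_{i=1}^I\|a_i-b_i\|^2+\sum_{\text{gates}}\big(t_i-\tfrac\kappa2\|y_i\|^2\big),\tag{4.4}$$

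does not involve the keys.

We use the Euclidean norm in which the squared length of each gate block has weight $1$, and that of every other block has weight $1/N$. Rescaling the blocks turns this into the standard norm. In both instances the feasible set contains zero and is a product of compact convex sets, one for each block. Projection therefore acts block by block and is unaffected by the weights.

**Lemma 4.2.** There is an absolute constant $A\ge\kappa$ such that, in both instances:

(i) the Hessian of $F$ has norm at most $AN^2$ and is $A$-Lipschitz, and $F(0)$ exceeds the feasible minimum by at most $AT$;

(ii) every feasible point with $\alpha_I<\frac12$ has $\chi_S\ge1/A$.

**Proof.** The first sum in $F$ has Hessian of norm at most $2N^2$. The second is block separable, with second and third derivatives bounded by $\kappa$. Also $F(0)\le0$, while $F\ge-\kappa T$ on the feasible set. This proves (i).

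For (ii), consider the smooth instance first. Let $j\ge1$ be the least index with $\alpha_{jN}<\frac12$. Put $i_0=(j-1)N$ and $\beta=\beta_{i_0+1}$. Then $\psi(\alpha_{i_0})=1$ and $\beta\ge-1$. For $i=i_0+l$, $l=1,\dots,N$, replace $b_i$ and $a_i$ by

$$b_i'=\frac S2\Big(1+\frac{l-1}N\Big)u_i,\qquad a_i'=\frac S2\Big(1+\frac lN\Big)u_i.$$

The new point satisfies (4.1). The displacement $d$ changes $2N$ vectors by at most $2S$ each, and at most two of these have weight one. So $d$ has length at most $4S$.

The derivative along $d$ of the first sum in (4.2) is

$$N\sum_{i=i_0+1}^{jN}\Big\langle a_i-b_i,\ \frac S{2N}u_i-(a_i-b_i)\Big\rangle\le\frac S2\sum_{i=i_0+1}^{jN}(\alpha_i-\beta_i)\le\frac S2\Big(\frac34-\beta\Big).$$

The last step uses $\alpha_{jN}<\frac12$ and the $N-1$ link constraints. If $j<T$, gate $jN$ contributes

$$-\psi'(\alpha_{jN})\varphi(\beta_{jN+1})(S-\alpha_{jN})\le0.$$

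Gate $i_0$ contributes $-\varphi'(\beta)(S/2-\beta)$. This is never positive, and is at most $-S$ when $|\beta|\le1$. Considering $\beta>1$ and $|\beta|\le1$ separately, we conclude that the derivative of $F$ along $d$ is at most $-S/8$. Hence $\chi_S\ge\chi_{4S}\ge1/32$.

In the quadratic instance, move the variables $y$ by $\theta d$, where $\theta=1/(512\kappa)$. In the at most two gates affected, reset $t_i$ to its new lower bound $t_i'$ in (4.3). The new point is feasible. Since feasible $t_i$ lie in $[-\kappa,16\kappa]$, the move has length at most $25\kappa$.

In an affected gate, the block $d_i$ of $d$ has norm at most $8$. The contribution of this gate to the derivative of the second sum in (4.4) is

$$t_i'-t_i-\kappa\theta\langle y_i,d_i\rangle\le\theta\langle\nabla G_i(y_i),d_i\rangle+\kappa\theta^2\|d_i\|^2.$$

By the smooth case, the total derivative is at most $-\theta/2+128\kappa\theta^2=-\theta/4$. Thus $\chi_4\ge\chi_{25\kappa}\ge\theta/(100\kappa)$. □

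It remains to show that the last key cannot be found quickly.

**Lemma 4.3.** Let the keys be independent and uniform on the unit sphere, with

$$\ell\ge512N^2S^2\ln\big(16I(n_e+I)\big).$$

In either instance, a method that uses at most $n_e$ evaluations and fewer than $I/2$ projections outputs a feasible point with $\alpha_I\ge\frac12$ with probability at most $\frac14$.

**Proof.** For $i\ge1$, define the *blank* version of block $i$ by deleting its key-dependent constraint in (4.1), if any, and replacing $G_i$ by zero wherever it occurs. A blank block involves no key.

Run the method against the following simulated oracle. When $k$ projections have been answered, the next query, of either kind, is answered as if all blocks $i>2k+1$ were blank.

Gates have even indices, so such an evaluation depends only on $u_1,\dots,u_{2k+1}$. Such a projection depends only on $u_1,\dots,u_{2k+2}$. By induction, any query or output made after $k$ simulated projections is a function of the seed and of $u_1,\dots,u_{2k+1}$. Throughout the run, $2k+1<I$.

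We monitor the following inner products:

- at an evaluation, $\alpha_i$ for each gate $i>2k+1$ whose queried block has $\|y_i\|\le2S$;
- at a projection, the quantities $\alpha_i$ and $\beta_{i+1}$ in each block $i>2k+1$ of the simulated answer;
- at the output, $\alpha_I$, provided that $\|a_I\|\le S$.

Each is the inner product of a key with an independent vector of norm at most $2S$. A uniform unit vector $u\in\mathbb R^\ell$ satisfies $\Pr[|\langle u,e\rangle|\ge t]\le2e^{-\ell t^2/2}$ for every unit vector $e$. There are at most $2I(n_e+I)$ monitored products. So with probability at least $\frac34$, all of them are less than $1/(8N)$ in magnitude.

On this event, the simulated answers are the true ones. For an evaluation, each omitted $G_i$ vanishes near the query, because $\|y_i\|>2S$ or $\alpha_i<\frac14$. For a projection, consider the answer in a blank block. The deleted constraint holds strictly there, and $G_i$ vanishes nearby. The true and blank sets therefore coincide near this point, so it is a locally nearest point of the true set. As that set is convex, it is the true projection.

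Hence the true and simulated runs agree on this event, and the output is either infeasible or has $\alpha_I<\frac12$. □

**Proof of Theorem 4.1.** Put $B=2A^2$, $c=1/(16B^2)$ and $\lambda=4B\rho$. Choose

$$N=2\big\lfloor\sqrt{L\rho/\epsilon}\big\rfloor\ge2,\qquad T=\Big\lfloor\frac\Delta{4B^2\epsilon\rho}\Big\rfloor\ge1.$$

If $\rho=\delta$, use the quadratic instance. Otherwise $\rho=\sqrt{\epsilon/M}$, and we use the smooth instance with $S=\max(4,\delta/\lambda)$. In both cases $\delta\le\lambda S$. Dilate the feasible set by $\lambda$ to obtain $\mathcal C$, and define

$$\Phi(x)=2A\epsilon\lambda F(x/\lambda).$$

By Lemma 4.2(i), the initial gap is at most $B\epsilon\lambda T\le\Delta$, and the Hessian has norm at most $B\epsilon N^2/\lambda\le L$. In the quadratic instance the Hessian is constant. In the smooth instance its Lipschitz constant is at most $B\epsilon/\lambda^2\le M$. So AS.1 holds.

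By Lemma 4.2(ii), $\chi_\delta(x)\ge\chi_{\lambda S}(x)\ge2\epsilon$ for every $x\in\mathcal C$ such that $x/\lambda$ has $\alpha_I<\frac12$. Moreover

$$I/2\ge c\,\Delta L^{1/2}\rho^{-1/2}\epsilon^{-3/2}.$$

Lemma 4.3 thus bounds the probability of success by $\frac14$ on average over the keys, and hence for some fixed choice of them. □

Theorems 3.4 and 4.1 together establish (1.2).

### 4.2 The two criticality measures, and least squares

**Corollary 4.4.** Fix $L,\Delta>0$ and $M\ge0$, and let $\epsilon\to0$. For problems satisfying AS.1, in the oracle model above, the optimal dimension-independent number of projections is

(i) $\Theta(\epsilon^{-7/4})$ for the test $\chi\le\epsilon$, if $M>0$;

(ii) $\Theta(\epsilon^{-3/2})$ for the test $\chi\le\epsilon$, if $M=0$;

(iii) $\Theta(\epsilon^{-2})$ for the test $\pi\le\epsilon$, for every $M\ge0$.

**Proof.** Parts (i) and (ii) are (1.2) with $\delta=1$.

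For (iii), let $x\in\mathcal C$ and $x^+=P_{\mathcal C}[x-\nabla\Phi(x)]$. Then

$$\langle\nabla\Phi(x),x^+-u\rangle\le\langle x-x^+,x^+-u\rangle\quad\text{for all }u\in\mathcal C.\tag{4.5}$$

Taking $u=x$ gives $\langle\nabla\Phi(x),x-x^+\rangle\ge\pi(x)^2$, and hence $\pi(x)\le\max(\delta,\chi_\delta(x))$. The upper bound follows from Theorem 3.4 with $\delta=\epsilon$.

Conversely, (4.5) and AS.1 give $\chi_\delta(x^+)\le(1+L)\pi(x)$ for every $\delta$. One further evaluation and one further projection thus turn a point with $\pi\le\epsilon$ into a point with $\chi_\delta\le\epsilon':=(1+L)\epsilon$. Now apply Theorem 4.1 with $M=0$, tolerance $\epsilon'$ and $\delta=\epsilon'/L$. □

The lower bounds are not avoided by least-squares structure. Each hard objective has the form $\frac12\|Zx\|^2+\Gamma(x)$, where $\Gamma$ is the sum over the gates, and the matrix $Z$ is independent of the keys and has norm at most $\sqrt L$. On $\mathcal C$ we have $\Gamma\ge-\Delta$ and $\|\nabla\Gamma\|=O(\epsilon\sqrt T)=O(\sqrt{L\Delta})$. The residual

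$$r(x)=\Big(Zx,\ \sqrt{2\Gamma(x)+4\Delta}\Big)$$

satisfies $\frac12\|r\|^2=\Phi+2\Delta$. This residual and its first two derivatives are Lipschitz on $\mathcal C$, with constants that depend only on $L$, $M$ and $\Delta$. Its derivatives are determined by those of $\Phi$, so they reveal nothing further.

In particular, any implementation of the tensor-Newton method of [8] that accesses $\mathcal C$ only by projection needs $\Omega(\epsilon^{-2})$ projections, in the worst case, to reach $\pi\le\epsilon$.

## 5 Conclusions

We have determined, up to absolute constants and throughout the range in (1.2), the projection complexity of finding critical points over convex sets. The measures $\pi$ and $\chi$ give the same order when evaluations are counted, but different orders when projections are counted. For either measure, Algorithm 2.2 with second-order models attains the optimal orders of both counts at once.

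Several questions remain open. The algorithm requires $L$ and $M$, its constants have not been optimized, and we make no claim about its practical performance. An adaptive version would be of interest. The lower bounds use dimensions that grow as $\epsilon$ decreases, and they do not apply to explicitly given sets such as boxes. The hard sets for $\pi$ have diameter $O(\sqrt{\Delta/L})$, whereas those for $\chi$ grow with $1/\epsilon$. We have therefore not shown that Corollary 3.5 is sharp for sets of fixed diameter.
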